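# Reformulation Invariance Alone Forces Minimum Relative Entropy for Frequency Information on Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

Axiomatic derivations of minimum relative entropy combine invariance with postulates of another kind, such as optimisation, continuity or system independence. We show that invariance is enough once the unknown is a sequence. Let the alphabet be finite and the prior a stationary Markov chain of full support. Let the information fix the long-run averages of finitely many integer-valued local observables, at a value in the relative interior of their range. Then exactly one inference rule is invariant under invertible sliding-block recoding and under the addition of independent noise. It minimises the Kullback–Leibler (KL) divergence rate.

Mathematically, the information is an event, and the recodings that preserve a problem form a group large enough to determine its answer. For the uniform prior and non-atomic answers, recoding invariance suffices without noise. On the lattices $\mathbb Z^d$ the two invariances still force KL minimisation, but a phase transition can leave a problem with no invariant answer. For real-valued observables the characterisation fails, and on sequences a continuity assumption restores it.

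Earlier axiomatisations assume an ordering of measures, obstinacy or system independence. On the sequence problems considered here, all three are consequences.

## 1 Introduction

Minimum relative entropy updates a prior by choosing, among the measures compatible with the information, the one closest to it in KL divergence. Trésor, van de Laar and de Vries (2026) propose to justify rules of this kind by one demand: equivalent statements of a problem must receive equivalent answers. They carry out this programme for operators that are assumed to select the minimal elements of a continuous total preorder. Invariance then yields the $f$-divergences, and two further independence axioms lead to the $\alpha$-divergences and to KL.

Two questions remain. Why should inference minimise anything? And can invariance by itself distinguish KL from its rivals? This paper answers both for information about long-run frequencies.

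### 1.1 Invariance under recoding

A statement such as "this die averages 4.5" describes a sequence of throws. A sequence can be renamed in more ways than a single throw can. Besides renaming the faces, one can rewrite words, using any invertible dictionary that reads a bounded window and is applied in the same way at every time. These are the sliding-block recodings of information theory. We require inference to commute with them, and to be unaffected when independent noise is recorded next to the sequence.

### 1.2 Minimisation as a conclusion

An inference rule is here an arbitrary map from a prior and an event to a probability measure carried by that event. Its answers are not assumed to be stationary, Markov or continuous in the data. The event usually has prior probability zero, so the rule is a way of conditioning where Bayes' formula is silent. The two invariances determine this conditional measure, and it turns out to solve a variational problem.

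### 1.3 Collapse of the hierarchy

If only single letters may be renamed, every strictly convex $f$-divergence gives an invariant rule for repeated trials. Once words may be renamed, only KL survives. The three levels $f$, $\alpha$ and KL therefore merge, and no axiom has to be designed to isolate the last one.

### 1.4 Contributions

Throughout, alphabets are finite, priors are finite-range Gibbs measures, and the prescribed averages lie in the relative interior of their range. Observables are local and, except in item 4, integer-valued.

1. On sequences, KL rate minimisation is the unique rule invariant under recoding and noise. On $\mathbb Z^d$, every such rule returns a KL rate minimiser (Theorem 4.3).
2. On sequences, obstinacy and system independence follow. So does the classical KL projection for repeated trials (Corollary 4.4).
3. On sequences with the uniform prior, recoding invariance alone forces maximum entropy rate, apart from atoms at periodic sequences (Theorem 5.1).
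4. We locate the limits of the result. Letterwise renamings are too few and time-dependent renamings are too many. Real observables need an extra assumption, and some planar problems have no invariant answer (Propositions 5.2–5.4).

### 1.5 Outline

Section 2 reviews earlier work and Section 3 explains the result on an example. Section 4 gives the axioms and the representation theorem. Section 5 studies the symmetries of a problem, and Sections 6 and 7 discuss the results. Appendices A–C contain the full proofs.

## 2 Related Work

The maximum entropy principle is due to Jaynes (1957), who also proposed fixing priors by transformation groups (Jaynes, 1968). Its version for trajectories is called maximum caliber (Ge et al., 2012). We apply the idea of transformation groups to the posterior.

The standard axiomatisations concern a single trial. Shore and Johnson (1980) assume that a functional is minimised and impose system independence, whose justification is disputed (Uffink, 1995). Paris and Vencovská (1990) assume no functional, but postulate obstinacy, continuity and independence. Csiszár (1991) derives minimisation from a form of obstinacy together with locality and continuity. Trésor et al. (2026), following Čencov (1982), organise their axioms around reformulation while retaining a preorder. Closest in spirit are Tikochinsky, Tishby and Levine (1984), who require consistency between inference about one trial and about independent repetitions of it. Here independence of the trials is derived where it holds, and the information may couple neighbouring trials.

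Conditional limit theorems (van Campenhout and Cover, 1981; Csiszár, Cover and Choi, 1987) obtain the same measures as limits of conditioning on finite samples. They study particular approximations of the limiting event. Our theorem constrains every rule for conditioning on the event itself.

A second line of work starts from sufficiency, or exchangeability, and deduces that a measure is a mixture of Gibbs measures (Georgii, 1979; Diaconis and Freedman, 1980; Lauritzen, 1988; Petersen and Schmidt, 1997; Aaronson, Nakada and Sarig, 2006). Lemmas A.4–A.6 are a result of this type. We prove the version we need and claim no novelty for its principle. What is new is that its hypothesis follows from reformulation invariance.

Our recodings are built by the marker method of Hedlund (1969). Boyle, Lind and Rudolph (1988) proved that the only non-atomic measure invariant under all automorphisms of a mixing shift of finite type is the measure of maximal entropy. Theorem 5.1 extends the full-shift case to constrained problems. Kari and Taati (2015) showed that a surjective cellular automaton preserves the stationary Gibbs measures of a potential, as a set, exactly when it conserves that potential. We start from an arbitrary measure and prove that it is Gibbs. Our use of noise to pay for a change of prior weight resembles the demon of Creutz (1983).

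## 3 Main Result: Informal Overview

Consider a die thrown indefinitely. The prior makes the throws independent and uniform, and we learn that their long-run average is 4.5.

**Theorem 3.1 (Main Result, Informal).** *Suppose that the information fixes long-run averages of integer-valued local observables of a finite-alphabet sequence, away from the boundary of their range, and that the prior is a stationary Markov chain of full support. A rule respects recoding and ignores independent noise if and only if it minimises the KL divergence rate.*

### 3.1 A reformulation that returns the same problem

Rewrite the record by replacing every $613$ with $622$ and every $622$ with $613$. These words never overlap, so the dictionary is its own inverse. It preserves the prior. It also preserves the long-run average, because $1+3=2+2$. The rewritten problem is thus the original problem, and an invariant answer must give $613$ and $622$ the same probability.

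Least squares, which minimises an $\alpha$-divergence, proposes independent throws with law
$$p=\tfrac1{210}(5,17,29,41,53,65).$$
It fails the test, since $5\cdot29\ne17^2$. The maximum entropy law $p_i\propto e^{\lambda i}$ passes it.

### 3.2 The role of noise

If the prior favours $613$ over $622$, the dictionary changes the prior. We then record noise next to the throws, and exchange $613$ accompanied by one noise symbol with $622$ accompanied by another. The noise probabilities can be chosen to make the two combinations equally likely a priori. Invariance now says that the answer keeps the prior odds of the two words.

### 3.3 Roadmap to the formal results

This argument applies to every local change that conserves the constrained quantities. The odds of a general local change can then differ from the prior odds only through the amount by which it alters those quantities. That dependence is exponential, which identifies the KL minimiser.

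| Reformulations respected (on sequences) | Rules that survive | Result |
|---|---|---|
| Renaming of letters, noise | Every strictly convex $f$-divergence rule, for repeated trials | Proposition 5.2(i) |
| Recoding, noise | KL rate minimisation only | Theorem 4.3 |
| Recoding (uniform prior, non-atomic answers) | Maximum entropy rate only | Theorem 5.1 |
| Recoding, noise, renaming at finitely many times | None, unless the prior already satisfies the information | Proposition 5.2(ii) |

*Table 1. The class of reformulations determines the admissible rules.*

## 4 Axiomatic Characterization

### 4.1 Priors and information

**Notation.** Let $A$ be a finite alphabet and $X=A^{\mathbb Z^d}$. The shifts are $(\sigma^tx)_s=x_{s+t}$, and $\Lambda_n=\{-n,\dots,n\}^d$. All measures are Borel probability measures, and $\nu$ is *carried by* $E$ if $\nu(E)=1$. A *pattern* $u$ assigns letters to a finite window $F\subset\mathbb Z^d$ and defines a cylinder $[u]$. An observable $g:X\to\mathbb R^k$ is *local*, of range $r$, if it depends only on $x|_{\Lambda_r}$. Its mean is $\nu(g)=\int g\,d\nu$.

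**Moves.** Fix $r$ at least the range of the observables under discussion. A *move* is a pair $(u,u')$ of patterns on one window $F$ such that $t+\Lambda_{2r}\subseteq F$ whenever $u_t\ne u'_t$. If $x'$ is obtained from $x\in[u]$ by writing $u'$ on $F$, the increment
$$\Delta_g(u,u')=\sum_{t\in\mathbb Z^d}\bigl(g(\sigma^tx')-g(\sigma^tx)\bigr)$$
does not depend on $x$, because each nonzero term reads only $F$. Extending $u$ and $u'$ by a common pattern leaves increments unchanged. Juxtaposing moves on disjoint windows adds their increments.

**Priors.** A measure $\mu$ is *Gibbs* for a local $\psi:X\to\mathbb R$ if
$$\mu[u']=e^{\Delta_\psi(u,u')}\,\mu[u] \tag{4.1}$$
for every move. Summing over extensions shows that this does not depend on $r$. It is the usual Dobrushin–Lanford–Ruelle condition. A *prior* is a stationary Gibbs measure. For $d=1$, the priors are the stationary finite-order Markov chains of full support.

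**Information.** For a local $h:X\to\mathbb R^k$, let $K_h$ be the compact convex set of means $\nu(h)$ of stationary measures, and let
$$E(h,c)=\Bigl\{x:\ \frac1{|\Lambda_N|}\sum_{t\in\Lambda_N}h(\sigma^tx)\to c\Bigr\}.$$

**Definition 4.1 (Problem).** A *problem* is a pair $(Q,E)$, where $Q$ is a prior and $E=E(h,c)$ for some local $h:X\to\mathbb Z^k$ and some $c$ in the relative interior $\operatorname{ri}K_h$.

The value $c$ may be irrational. Pattern frequencies and their rational linear combinations are all covered.

### 4.2 Inference: axioms and representation

A *noise* is an i.i.d. measure $R$ of full support on $B^{\mathbb Z^d}$, with $B$ finite. If $(Q,E)$ is a problem, so is $(Q\otimes R,E\times B^{\mathbb Z^d})$.

A *recoding* is a homeomorphism $\varphi:A^{\mathbb Z^d}\to A'^{\,\mathbb Z^d}$ that commutes with the shifts. Equivalently, it is an invertible sliding-block code (Hedlund, 1969). We write $\varphi\mu$ for the image of a measure.

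**Definition 4.2 (Inference Rule).** A *domain* is a class of problems closed under adding noise. An *inference rule* assigns to each problem $(Q,E)$ of a domain a measure $T(Q,E)$ carried by $E$.

**I1 (Recoding).** If $\varphi$ is a recoding and both problems lie in the domain, then
$$T(\varphi Q,\varphi E)=\varphi\,T(Q,E).$$

**I2 (Irrelevant Noise).** For every noise $R$,
$$T(Q\otimes R,\;E\times B^{\mathbb Z^d})=T(Q,E)\otimes R.$$

Axiom I2 is the counterpart, for the coarsening that forgets the noise, of the prior and coarse-grain consistency axioms of Trésor et al. (2026).

The *KL rate* of a stationary measure $\nu$ with respect to a prior $Q$ is
$$D(\nu\Vert Q)=\lim_{n\to\infty}\frac1{|\Lambda_n|}\,\mathrm{KL}\bigl(\nu|_{\Lambda_n}\Vert Q|_{\Lambda_n}\bigr).$$
A *minimiser* minimises $D(\cdot\Vert Q)$ among the stationary measures with $\nu(h)=c$. With $Q$ Gibbs for $\psi$, a problem is *regular* if, for some $\lambda\in\mathbb R^k$, the potential $\psi+\lambda\cdot h$ has exactly one stationary Gibbs measure and that measure has mean $c$.

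**Theorem 4.3 (Inference Representation).** *Let $d\ge1$.*

*(i) If a rule $T$ follows (I1) and (I2), then on every problem of its domain $T(Q,E)$ is a minimiser. It is a stationary Gibbs measure for $\psi+\lambda\cdot h$, for some $\lambda\in\mathbb R^k$.*

*(ii) The regular problems form a domain. Each has a unique minimiser, and returning it defines a rule that follows (I1) and (I2).*

*(iii) For $d=1$ every problem is regular. Hence KL rate minimisation is the only rule on all one-dimensional problems that follows (I1) and (I2).*

*Proof sketch.* The complete proof is in Appendix A. A recoding controlled by noise shows that the answer satisfies (4.1) for every move with $\Delta_h=0$ (Lemma A.3). This property passes to ergodic components (Lemma A.4). Since $c$ is interior, any move can be compensated by a distant one (Lemma A.5). The deviation from (4.1) is therefore a character of a subgroup of $\mathbb Z^k$, and so has the form $e^{\lambda\cdot\Delta_h}$ (Lemma A.6). A Pythagorean identity concludes. ∎

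**Corollary 4.4 (Derived Principles).** *Let $T$ follow (I1) and (I2) on all one-dimensional problems.*

*(i) Repeated trials. If $Q$ is i.i.d. with marginal $q$ and $h$ depends only on $x_0$, then $T(Q,E)$ is i.i.d. Its marginal is the KL projection of $q$ on $\{p:p(h)=c\}$.*

*(ii) System independence. $T(Q_1\otimes Q_2,E_1\times E_2)=T(Q_1,E_1)\otimes T(Q_2,E_2)$.*

*(iii) Obstinacy. If $E'\subseteq E$ and $T(Q,E)$ is carried by $E'$, then $T(Q,E')=T(Q,E)$.*

The proof is in Appendix A.3. By (i), a single-trial rule that differs from KL on even one such problem has no invariant extension to sequences.

## 5 Geometry of Inference on Sequences

### 5.1 The symmetry group of a problem

Take problems as objects, and let the morphisms be the Markov kernels generated by recodings and by the noise insertions $x\mapsto\delta_x\otimes R$. Axioms (I1) and (I2) say that each such kernel sends answer to answer. In other words, $T$ is a functor that acts as the identity on kernels. By Theorem 4.3, there is exactly one such functor when $d=1$.

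The proof of uniqueness uses (I1) only for recodings that send a problem to itself. With the uniform prior, such recodings suffice without noise. Every recoding of $A^{\mathbb Z}$ onto itself preserves the uniform measure (Hedlund, 1969). So (I1) makes the answer invariant under
$$\Gamma_E=\{\text{recodings }\varphi\text{ of }A^{\mathbb Z}\text{ onto itself}:\ \varphi E=E\}.$$

**Theorem 5.1 (Maximum Entropy from Symmetry).** *Let $d=1$ and $|A|\ge2$. Let $E=E(h,c)$ with $h$ local and integer-valued and $c\in\operatorname{ri}K_h$. Let $\mu^\star$ be the stationary measure of maximal entropy rate with mean $c$.*

*Every $\Gamma_E$-invariant measure carried by $E$ is a convex combination of $\mu^\star$ and a measure carried by periodic sequences. Hence $\mu^\star$ is the only non-atomic $\Gamma_E$-invariant measure carried by $E$. If $c\notin\mathbb Q^k$, it is the only one, atomic or not.*

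*Proof sketch.* The complete proof is in Appendix B. A non-periodic sequence that avoids some word can be recoded in too many distinguishable ways for such sequences to have positive measure. So almost every non-periodic sequence contains every word. Long runs of one letter then serve as markers in place of the noise. ∎

The periodic exception is real. For binary sequences with average $1/2$, the uniform measure on the two alternating sequences is $\Gamma_E$-invariant, since recodings preserve least periods.

### 5.2 Other morphisms and other information

The next three propositions are proved in Appendix C.

**Proposition 5.2 (Fewer or More Reformulations).** *Let $d=1$.*

*(i) Let $f$ be continuous and strictly convex on $[0,\infty)$. On the problems of Corollary 4.4(i), return the i.i.d. measure whose marginal minimises $\sum_aq(a)f(p(a)/q(a))$ subject to $p(h)=c$. This rule follows (I2), and follows (I1) for letterwise recodings.*

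*(ii) Suppose that $T$ follows (I1) and (I2), and that (I1) also holds for homeomorphisms that change only finitely many coordinates. Then $c=Q(h)$ for every problem in its domain.*

**Proposition 5.3 (Real Observables).** *Let $d=1$, and allow real-valued $h$ in Definition 4.1.*

*(i) Some rule on all these problems follows (I1) and (I2) but is not KL rate minimisation.*

*(ii) Let $T$ follow (I1) and (I2) on all these problems. Suppose that $T(Q,E(h_n,c))\to T(Q,E(h,c))$ weakly whenever $c$ is an interior point of $K_h$ and $h_n\to h$ uniformly with a common range. Then $T$ is KL rate minimisation.*

**Proposition 5.4 (Phase Coexistence).** *For $d=2$ there is a problem that belongs to the domain of no rule following (I1) and (I2).*

## 6 Discussion

### 6.1 Free prior versus uniform prior

For the uniform prior, Theorem 5.1 derives maximum entropy from indifference between recodings, provided that the answer has no atoms. For a general prior, (I2) supplies enough symmetries to preserve the prior odds. Axiom (I2) does not itself favour KL, as Proposition 5.2(i) shows.

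### 6.2 Relation to existing axiomatisations

System independence is often defended by saying that separate data should not create correlations, and criticised as a prejudice against correlations. Corollary 4.4 gives it a different basis. A rule on the sequence problems of Definition 4.1 that violates it must depend either on how a sequence is encoded or on whether irrelevant noise was recorded.

### 6.3 Scope and limitations

Our setting differs from that of Trésor et al. (2026). We assume less about the rule, but ask it to be defined on sequences and to respect more reformulations. A single-trial operator is constrained only if it is meant to describe repeated trials.

The information is an event about the realised sequence, which is stronger than a constraint on expectations. The proof uses this to exclude mixtures of components with different means. We do not treat continuous alphabets, inequality constraints or boundary values of $c$. Theorem 5.1 is proved only for $d=1$.

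## 7 Conclusions

For interior frequency information on finite-alphabet sequences with a fully supported Markov prior, reformulation invariance determines inference completely. The existence of a divergence to minimise and the choice of KL both follow from the symmetries of the problem. A natural next question is whether the argument extends to continuous alphabets, where the observables of interest are rarely integer-valued.

## References

- Aaronson, J., Nakada, H. and Sarig, O. (2006). Exchangeable measures for subshifts. *Ann. Inst. H. Poincaré Probab. Statist.* 42. arXiv:math/0406578.
- Aizenman, M. (1980). Translation invariance and instability of phase coexistence in the two dimensional Ising system. *Comm. Math. Phys.* 73.
- Boyle, M., Lind, D. and Rudolph, D. (1988). The automorphism group of a shift of finite type. *Trans. Amer. Math. Soc.* 306.
- Čencov, N. N. (1982). *Statistical Decision Rules and Optimal Inference*. AMS.
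- Creutz, M. (1983). Microcanonical Monte Carlo simulation. *Phys. Rev. Lett.* 50.
- Csiszár, I. (1991). Why least squares and maximum entropy? *Ann. Statist.* 19.
- Csiszár, I., Cover, T. M. and Choi, B.-S. (1987). Conditional limit theorems under Markov conditioning. *IEEE Trans. Inform. Theory* 33.
- Diaconis, P. and Freedman, D. (1980). De Finetti's theorem for Markov chains. *Ann. Probab.* 8.
- Ge, H., Pressé, S., Ghosh, K. and Dill, K. A. (2012). Markov processes follow from the principle of maximum caliber. *J. Chem. Phys.* 136.
- Georgii, H.-O. (1979). *Canonical Gibbs Measures*. Springer.
- Georgii, H.-O. (2011). *Gibbs Measures and Phase Transitions*, 2nd ed. De Gruyter.
- Hedlund, G. A. (1969). Endomorphisms and automorphisms of the shift dynamical system. *Math. Systems Theory* 3.
- Higuchi, Y. (1981). On the absence of non-translation invariant Gibbs states for the two-dimensional Ising model. In *Random Fields*. North-Holland.
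- Jaynes, E. T. (1957). Information theory and statistical mechanics. *Phys. Rev.* 106.
- Jaynes, E. T. (1968). Prior probabilities. *IEEE Trans. Syst. Sci. Cybern.* 4.
- Kari, J. and Taati, S. (2015). Statistical mechanics of surjective cellular automata. *J. Stat. Phys.* 160. arXiv:1311.2319.
- Lauritzen, S. L. (1988). *Extremal Families and Systems of Sufficient Statistics*. Springer.
- Paris, J. B. and Vencovská, A. (1990). A note on the inevitability of maximum entropy. *Int. J. Approx. Reason.* 4.
- Petersen, K. and Schmidt, K. (1997). Symmetric Gibbs measures. *Trans. Amer. Math. Soc.* 349.
- Ruelle, D. (1978). *Thermodynamic Formalism*. Addison-Wesley.
- Shore, J. E. and Johnson, R. W. (1980). Axiomatic derivation of the principle of maximum entropy and the principle of minimum cross-entropy. *IEEE Trans. Inform. Theory* 26.
- Tikochinsky, Y., Tishby, N. Z. and Levine, R. D. (1984). Consistent inference of probabilities for reproducible experiments. *Phys. Rev. Lett.* 52.
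- Trésor, R., van de Laar, T. and de Vries, B. (2026). Reformulation invariance and the axiomatic foundations of inference. arXiv:2606.21551.
- Uffink, J. (1995). Can the maximum entropy principle be explained as a consistency requirement? *Stud. Hist. Philos. Mod. Phys.* 26.
- van Campenhout, J. M. and Cover, T. M. (1981). Maximum entropy and conditional probability. *IEEE Trans. Inform. Theory* 27.

## Appendix A. Axiomatic Representation

Fix a problem $(Q,E)$, with $Q$ Gibbs for $\psi$ and $E=E(h,c)$. A move is *neutral* if $\Delta_h=0$. A measure is *balanced* if it satisfies (4.1) for every neutral move. By bounded convergence, a stationary measure carried by $E$ has mean $c$.

Besides the ergodic theorem and the ergodic decomposition, we use the following standard facts (Georgii, 2011, Ch. 15; Ruelle, 1978, Ch. 5).

**Recall A.1.** *Let $\mu$ be a stationary Gibbs measure for a local $\psi$, and let $\nu$ be stationary with entropy rate $s(\nu)\ge0$.*

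*(a) $D(\nu\Vert\mu)$ exists and equals $P(\psi)-s(\nu)-\nu(\psi)$, where the pressure $P(\psi)$ depends only on $\psi$.*

*(b) $D(\nu\Vert\mu)=0$ if and only if $\nu$ is Gibbs for $\psi$.*

*(c) For $d=1$, every local $\psi$ has exactly one Gibbs measure $\mu_\psi$, a stationary mixing Markov chain of finite order and full support. The function $\lambda\mapsto P(\psi+\lambda\cdot h)$ is differentiable, with gradient $\mu_{\psi+\lambda\cdot h}(h)$.*

### A.1 From invariance to balance

**Lemma A.2.** *Let $x'$ be obtained from $x$ by applying a fixed neutral move, or its reverse, on pairwise disjoint translates of its window. Then $x\in E$ if and only if $x'\in E$.*

*Proof.* Consider $\sum_{t\in\Lambda_N}(h(\sigma^tx')-h(\sigma^tx))$. Each nonzero term reads a single window, and that window contains $t$. The terms of a window contained in $\Lambda_N$ sum to zero. Only $O(N^{d-1})$ windows meet both $\Lambda_N$ and its complement, so the sum is $o(|\Lambda_N|)$. ∎

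**Lemma A.3.** *If $T$ follows (I1) and (I2), then $\mu=T(Q,E)$ is stationary and balanced.*

*Proof.* Each shift is a recoding that preserves $Q$ and $E$, so $\mu$ is stationary by (I1).

Let $(u,u')$ be a neutral move with $u\ne u'$ and window $F\subseteq\Lambda_n$, and put $\theta=e^{\Delta_\psi(u,u')}$. Let $R$ be the noise on $B=\{0,1,2\}$ whose marginal $\rho$ satisfies $\rho(0)=1/2$ and $\rho(1)=\theta\rho(2)$.

*The recoding.* Call a site $t$ *active* in a noise configuration $y$ if $y_t\ne0$ and $y$ vanishes on the rest of $t+\Lambda_{2n}$. Distinct active sites have disjoint windows $t+F$. Let $\Phi_t$ be the involution that exchanges
$$(u\text{ on }t+F,\ y_t=1)\quad\longleftrightarrow\quad(u'\text{ on }t+F,\ y_t=2)$$
and changes nothing else. Let $\Phi$ apply $\Phi_t$ at every active site. The zero set of $y$ does not change, so neither do the active sites. Hence $\Phi$ is a local, shift-commuting involution, that is, a recoding.

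*It preserves the problem.* By Lemma A.2, $\Phi$ preserves $E\times B^{\mathbb Z^d}$.

To see that it preserves $Q\otimes R$, condition on the zero set of $y$. Then $x$ has law $Q$, and the nonzero noise letters are independent of $x$ and of each other, with odds $\theta:1$. For every cylinder $C$ whose window is disjoint from $t+F$, equation (4.1) gives
$$Q(\sigma^{-t}[u']\cap C)=\theta\,Q(\sigma^{-t}[u]\cap C).$$
So $\Phi_t$ preserves the conditional law for each active $t$. A cylinder event is affected by only finitely many of the commuting maps $\Phi_t$. Hence $\Phi$ preserves the conditional law, and therefore $Q\otimes R$.

*Conclusion.* By (I2), the answer to the problem with noise is $\mu\otimes R$. By (I1), this measure is $\Phi$-invariant. Now $\Phi$ maps
$$\{0\text{ active},\ x\in[u],\ y_0=1\}\quad\text{onto}\quad\{0\text{ active},\ x\in[u'],\ y_0=2\}.$$
Equating their probabilities gives $\mu[u]\rho(1)=\mu[u']\rho(2)$, that is, $\mu[u']=\theta\mu[u]$. ∎

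### A.2 From balance to minimisation

**Lemma A.4.** *Almost every ergodic component of a stationary balanced measure $\mu$ is balanced.*

*Proof.* For a neutral move with window $F$, put $g=\mathbf 1_{[u']}-e^{\Delta_\psi(u,u')}\mathbf 1_{[u]}$. Extensions of the move are neutral, so $\mu(g\mathbf 1_C)=0$ for every cylinder $C$ whose window is disjoint from $F$. Hence $\mu(g\cdot g\circ\sigma^t)=0$ for all but finitely many $t$.

Averaging over $t\in\Lambda_N$ and letting $N\to\infty$ gives $\mu(\bar g^2)=0$, where $\bar g$ is the conditional expectation of $g$ given the invariant events. So $\nu(g)=0$ for almost every component $\nu$. There are only countably many moves. ∎

For an ergodic $\nu$ and patterns $u,w$, we shall use
$$\frac1{|\Lambda_N|}\sum_{t\in\Lambda_N}\nu\bigl([u]\cap\sigma^{-t}[w]\bigr)\longrightarrow\nu[u]\,\nu[w]. \tag{A.1}$$
Call a move $(u,u')$ *available* if $\nu[u]>0$. The next lemma does not assume that $\nu$ is balanced.

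**Lemma A.5 (Compensation).** *Let $\nu$ be ergodic with $\nu(h)=c$. Then $S=\{\Delta_h(u,u'):(u,u')\text{ available}\}$ is a subgroup of $\mathbb Z^k$.*

*Proof.* Clearly $0\in S$. By (A.1), two available moves have an available juxtaposition on disjoint windows. So $S$ is closed under addition.

We claim that the convex cone generated by $S$ equals the linear span of $S$. Otherwise there is $\ell\in\mathbb R^k$ with $\ell\cdot s\le0$ for all $s\in S$ and $\ell\cdot s_0<0$ for some $s_0\in S$.

Let $\nu'$ be any stationary measure. Draw $x$ from $\nu$ and overwrite it on $\Lambda_n$ with a sample from $\nu'$. Almost surely this is an available move with window $\Lambda_{n+2r}$. Its expected increment is $|\Lambda_n|(\nu'(h)-c)+O(n^{d-1})$. Hence $\ell\cdot\nu'(h)\le\ell\cdot c$. So $\ell$ attains its maximum on $K_h$ at the relative interior point $c$, and is therefore constant on $K_h$.

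Now extend a move with increment $s_0$ to a cube $\Lambda$, and repeat each of its two patterns periodically. The uniform measures on the two periodic orbits have means that differ by $s_0/|\Lambda|$. Thus $\ell\cdot s_0=0$, a contradiction. This proves the claim.

For $s\in S$, the vector $-s$ is therefore a nonnegative combination of finitely many elements of $S$. All these vectors are integral, so the coefficients can be chosen rational. Then $-ms\in S$ for some integer $m\ge1$, and $-s=-ms+(m-1)s\in S$. ∎

**Lemma A.6.** *An ergodic balanced measure $\nu$ with mean $c$ is Gibbs for $\psi+\lambda\cdot h$, for some $\lambda\in\mathbb R^k$.*

*Proof.* Let $(u,u')$ and $(w,w')$ be moves with opposite $h$-increments. Their juxtapositions on disjoint windows are neutral. Applying balance to them and averaging by (A.1) gives
$$\nu[u']\,\nu[w']=e^{\Delta_\psi(u,u')+\Delta_\psi(w,w')}\,\nu[u]\,\nu[w]. \tag{A.2}$$

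If $(u,u')$ is available, Lemma A.5 lets us take $(w,w')$ available too, and then $\nu[u']>0$. Any pattern on $\Lambda_n$ can be produced by an available move on $\Lambda_{n+2r}$. So $\nu$ has full support and every move is available.

Define
$$\chi(u,u')=\log\frac{\nu[u']}{\nu[u]}-\Delta_\psi(u,u').$$
By (A.2), moves with opposite $h$-increments have opposite values of $\chi$. Hence $\chi$ depends only on $\Delta_h$, and we regard it as a function on $S$.

Take moves $(u,u')$ and $(w,w')$ with increments $s$ and $s'$. Their juxtapositions have increment $s+s'$. So, for all but finitely many $t$,
$$\nu([u']\cap\sigma^{-t}[w'])=e^{\chi(s+s')+\Delta_\psi(u,u')+\Delta_\psi(w,w')}\,\nu([u]\cap\sigma^{-t}[w]).$$
Averaging by (A.1) gives $\chi(s+s')=\chi(s)+\chi(s')$.

A subgroup of $\mathbb Z^k$ has a basis that is linearly independent over $\mathbb R$. Therefore $\chi(s)=\lambda\cdot s$ for some $\lambda$. This is (4.1) for $\psi+\lambda\cdot h$. ∎

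**Lemma A.7.** *Let $h$ be local and real-valued. Let $\mu_0$ be a stationary Gibbs measure for $\psi+\lambda\cdot h$ with mean $c$. Then the minimisers are exactly the stationary Gibbs measures for $\psi+\lambda\cdot h$ with mean $c$.*

*Proof.* For stationary $\nu$ with mean $c$, Recall A.1(a) gives
$$D(\nu\Vert Q)-D(\nu\Vert\mu_0)=P(\psi)-P(\psi+\lambda\cdot h)+\lambda\cdot c.$$
The right side does not depend on $\nu$. Taking $\nu=\mu_0$ identifies it, so
$$D(\nu\Vert Q)=D(\nu\Vert\mu_0)+D(\mu_0\Vert Q).$$
Recall A.1(b) concludes. ∎

**Proposition A.8.** *A stationary balanced measure $\mu$ carried by $E$ is a minimiser, and is Gibbs for some $\psi+\lambda\cdot h$.*

*Proof.* Almost every ergodic component is carried by $E$ and, by Lemma A.4, balanced. By Lemmas A.6 and A.7 it is a minimiser.

Fix one such component, with multiplier $\lambda$. By Lemma A.7, every minimiser is Gibbs for this same $\psi+\lambda\cdot h$. Condition (4.1) is linear in the measure, so $\mu$ is Gibbs for it as well. By Lemma A.7, $\mu$ is a minimiser. ∎

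### A.3 Proofs of Theorem 4.3 and Corollary 4.4

*Proof of Theorem 4.3.* Part (i) follows from Lemma A.3 and Proposition A.8. The rest of the proof does not use integrality.

(ii) Let $\mu$ be the unique stationary Gibbs measure for $\psi+\lambda\cdot h$ in a regular problem. By Lemma A.7 it is the unique minimiser. Lemma A.4, applied to this potential and the zero observable, shows that its ergodic components are Gibbs. So $\mu$ is ergodic, and hence carried by $E$. Consequently
$$\mu\text{ is the unique minimiser of }D(\cdot\Vert Q)\text{ among stationary measures carried by }E. \tag{A.3}$$
This description involves only $Q$ and $E$.

Now add a noise $R$ with marginal $\rho$. Consider a stationary Gibbs measure for $\psi(x)+\lambda\cdot h(x)+\log\rho(y_0)$. Moves that change only $y$ show that $y$ has law $R$ and is independent of $x$. Moves that change only $x$ show that $x$ has law $\mu$. Conversely, $\mu\otimes R$ is Gibbs for this potential. So the problem with noise is regular, and (I2) holds.

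For a recoding $\varphi$, there is $m$ such that $x|_{\Lambda_{n+m}}$ determines $(\varphi x)|_{\Lambda_n}$, and likewise for $\varphi^{-1}$. The data processing inequality, applied in both directions, gives $D(\varphi\nu\Vert\varphi Q)=D(\nu\Vert Q)$. With (A.3), this proves (I1).

(iii) Let $V$ be the linear space parallel to the affine hull of $K_h$, and put $G(\lambda)=P(\psi+\lambda\cdot h)-\lambda\cdot c$. Choose $\varepsilon>0$ such that $K_h$ contains the ball of radius $\varepsilon$ about $c$ in $c+V$. Recall A.1(a) and the inequality $D\ge0$ give
$$G(\lambda)\ge\max_{b\in K_h}\lambda\cdot(b-c)-\Vert\psi\Vert_\infty\ge\varepsilon|\lambda|-\Vert\psi\Vert_\infty\qquad(\lambda\in V). \tag{A.4}$$
So $G$ attains its minimum on $V$ at some $\lambda$. There the gradient $\mu_{\psi+\lambda\cdot h}(h)-c$ both lies in $V$ and is orthogonal to $V$, so it vanishes. By Recall A.1(c), the problem is regular. ∎

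*Proof of Corollary 4.4.* (i) The Gibbs measure for $\log q(x_0)+\lambda\cdot h(x_0)$ is i.i.d., with marginal proportional to $qe^{\lambda\cdot h}$. Its KL rate is the KL divergence of its marginal from $q$. It minimises the rate among all stationary measures with mean $c$, and in particular among the i.i.d. ones.

(ii) The product of the two answers is Gibbs for the sum of their potentials, and has the prescribed means. Lemma A.7 applies.

(iii) This follows from (A.3). ∎

## Appendix B. Symmetry without Noise

We prove Theorem 5.1, taking $\psi=0$. For the uniform prior, $D(\nu\Vert Q)=\log|A|-s(\nu)$. So $\mu^\star$ is the minimiser of Theorem 4.3, and it is $\Gamma_E$-invariant. Being ergodic with full support, it is non-atomic.

Recodings preserve the set of periodic sequences. This set is countable, and its members have rational averages. It therefore suffices to prove the following: if $\mu$ is $\Gamma_E$-invariant, is carried by $E$, and gives probability zero to the periodic sequences, then $\mu=\mu^\star$.

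Such a $\mu$ is stationary, since the shift lies in $\Gamma_E$. By Proposition A.8, we need only show that it is balanced.

**Lemma B.1.** *Under $\mu$, almost every sequence contains every word.*

*Proof.* Fix a word $z$, and let $Y$ be the shift-invariant set of sequences that avoid it. Suppose that $\mu(Y)>0$.

*Step 1: a neutral move that creates $z$.* Let $\nu$ be an ergodic component carried by $Y\cap E$. Take an available move that writes $z$. By Lemma A.5, take another available move with the opposite increment. By (A.1), they have an available juxtaposition on disjoint windows.

Extend this to an available move $(u,u')$ on an interval $F=[-n,n]$, with every changed site at distance at least $|z|$ from both ends. The move is neutral and $u'$ contains $z$. There are countably many moves, so one such move satisfies $\mu(Y\cap[u])>0$. Fix it.

The word $u$ avoids $z$. Exchanging $u$ and $u'$ can create or destroy occurrences of $z$ only inside the window.

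*Step 2: a decoder.* Call $t$ *$m$-clean* in $x$ if every occurrence of $z$ inside $t+[-m,m]$ lies inside $t+F$. Call $t$ a *flag* if $x$ carries $u'$ on $t+F$ and $t$ is $3n$-clean.

Distinct flags have disjoint windows. Indeed, suppose that $s$ and $t$ are flags with $|s-t|\le2n$. By cleanness, $s+F$ and $t+F$ contain the same occurrences of $z$. The positions of these occurrences form the translates, by $s$ and by $t$, of one nonempty finite set. So $s=t$.

Let $\pi(x)$ be obtained by replacing $u'$ with $u$ at every flag. The map $\pi$ is local, commutes with the shift, and fixes every point of $Y$.

*Step 3: a family of recodings.* Every non-periodic point of $[u]$ lies in a cylinder $U\subseteq[u]$ such that $U\cap\sigma^{-j}U=\emptyset$ for $0<j\le20n$. Choose such a cylinder with $\mu(Y\cap U)>0$.

For a clopen $V\subseteq U$, call $t$ a *$V$-site* of $x$ if:

1. $\sigma^t\pi(x)\in V$;
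2. $x$ carries $u$ or $u'$ on $t+F$;
3. $t$ is $8n$-clean.

Positions satisfying condition 1 are more than $20n$ apart. Let $x'=\varphi_V(x)$ be obtained by exchanging $u$ and $u'$ at every $V$-site. We check that $x$ and $x'$ have the same $V$-sites.

- Let $t$ satisfy condition 1 for $x$. The interval $t+[-8n,8n]$ is affected by no exchange except possibly the one at $t$. So conditions 2 and 3 hold at $t$ in $x'$ exactly when they hold in $x$.
- Let $t$ be a $V$-site of $x$. In both $x$ and $x'$, it is a flag exactly when it carries $u'$. No other flag $s$ has $|s-t|\le7n$. For such a flag would have an occurrence of $z$ inside $t+[-8n,8n]$, hence inside $t+F$. Then $t$ would carry $u'$ and be a flag whose window meets that of $s$.
- Let $s$ be farther than $7n$ from every $V$-site of $x$. The interval $s+[-3n,3n]$ is unchanged, so $s$ is a flag of $x'$ exactly when it is a flag of $x$.

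The last two points give $\pi(x')=\pi(x)$. With the first, $x$ and $x'$ have the same $V$-sites. So $\varphi_V$ is a local, shift-commuting involution. By Lemma A.2 it lies in $\Gamma_E$.

*Step 4: counting.* For $x\in Y$, the $V$-sites are the times at which the orbit of $x$ visits $V$. These times are the flags of $\varphi_V(x)$, and $\pi(\varphi_V(x))=x$.

For large $m$, partition $U$ into cylinders on $[-m,m]$. Let $\mathcal S_m(x)$ be the collection of those visited by the orbit of $x$. For collections $\mathcal T\subseteq\mathcal S$ of these cylinders, consider the set
$$\varphi_{\bigcup\mathcal T}\bigl(\{x\in Y:\mathcal S_m(x)=\mathcal S\}\bigr).$$
A point of this set determines $x$ through $\pi$, and hence determines $\mathcal S$. Its flags then determine $\mathcal T$. So these sets are pairwise disjoint, and the invariance of $\mu$ gives
$$\int_Y2^{|\mathcal S_m(x)|}\,d\mu(x)\le1.$$

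Almost every $x\in Y\cap U$ is non-periodic and returns to $U$ infinitely often. For such $x$, $|\mathcal S_m(x)|\to\infty$ as $m\to\infty$. This contradicts Fatou's lemma. ∎

**Lemma B.2.** *The measure $\mu$ is balanced.*

*Proof.* By Lemma B.1 and Poincaré recurrence, almost surely every word occurs infinitely often in both directions.

Let $(u,u')$ be a neutral move with $u\neq u'$. We must show that $\mu[u]=\mu[u']$. Fix distinct letters $a$ and $b$. Extend the window to an interval, and then to the nearest $b$ on each side. Summing over these extensions, we may assume that $u$ and $u'$ are words that begin and end with $b$.

Choose $L>|u|$, and look for the last occurrence of $a^L$ to the left of the window. Up to null sets, this partitions $[u]$ and $[u']$ into the cylinders of the words
$$W=a^Lvu\qquad\text{and}\qquad W'=a^Lvu',$$
placed so that $u$ and $u'$ occupy the original window. Here $v$ ranges over the words for which $a^L$ occurs in $a^Lv$ only as a prefix.

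Fix $v$. The word $a^L$ occurs in $W$ and in $W'$ only as a prefix. Suppose that two occurrences of words from $\{W,W'\}$, at different positions, overlapped. The final $b$ of the earlier one cannot lie among the first $L$ letters of the later one. So the earlier one would contain a second $a^L$, which is impossible.

Exchanging $W$ and $W'$ wherever they occur therefore creates no occurrences at new positions, and is an involutive recoding. By Lemma A.2 it lies in $\Gamma_E$. Hence $\mu[W]=\mu[W']$. Summing over $v$ gives $\mu[u]=\mu[u']$. ∎

This completes the proof of Theorem 5.1.

## Appendix C. Limits of the Characterisation

### C.1 Proof of Proposition 5.2

(i) The feasible marginals are exactly those whose i.i.d. extensions are carried by $E$. So the rule depends only on $(Q,E)$ and commutes with bijections of the alphabet. By Jensen's inequality, among laws on $A\times B$ with first marginal $p$, the divergence from $q\otimes\rho$ is uniquely minimised by $p\otimes\rho$. The minimum is the divergence of $p$ from $q$. This gives (I2).

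(ii) Repeat the proof of Lemma A.3 with an arbitrary move, and with the single exchange $\Phi_0$ in place of $\Phi$. This exchange preserves $Q\otimes R$. It also preserves $E\times B^{\mathbb Z}$, because it changes only finitely many coordinates. So $T(Q,E)$ satisfies (4.1) for every move, and equals $Q$ by Recall A.1(c). Since it is carried by $E$, we get $c=Q(h)$. ∎

### C.2 Proof of Proposition 5.3

Let $\mathcal N$ be the space of real local functions that have the same mean under all stationary measures.

(i) Let $\mathcal W(E)$ be the space of real local functions that have the same mean under all stationary measures carried by $E$. We first show that
$$\mathcal W(E)=\operatorname{span}(h_1,\dots,h_k)+\mathcal N. \tag{C.1}$$

The inclusion $\supseteq$ is clear. For the converse, take $m$ large. The stationary laws of $m$ consecutive letters form a rational polytope, whose relative interior consists of the strictly positive laws. Some strictly positive law has mean $c$, because $c\in\operatorname{ri}K_h$. Every such law extends to an ergodic Markov chain, which is carried by $E$. So the mean of a member of $\mathcal W(E)$ is constant on a nonempty relatively open part of the slice with $h$-mean $c$. It is therefore an affine function of the mean of $h$, which proves (C.1).

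Call a space of local functions *rational* if it is spanned by integer-valued functions. The space $\mathcal N$ is rational, since the polytopes above are. Write $h_i=\sum_j\beta_jg_{ij}$, where the real numbers $\beta_j$ are linearly independent over $\mathbb Q$ and the $g_{ij}$ are local and integer-valued. A rational space contains $h_i$ exactly when it contains every $g_{ij}$. So the components of $g=(g_{ij})$, together with $\mathcal N$, span the smallest rational space containing $\mathcal W(E)$.

Consider the slice
$$\Sigma=\{\nu(g):\nu\text{ stationary},\ \nu(h)=c\}$$
of $K_g$. It meets $\operatorname{ri}K_g$, because the linear map taking $g$ to $h$ sends $\operatorname{ri}K_g$ onto $\operatorname{ri}K_h$. Let $b$ be the barycentre of $\Sigma$ for Lebesgue measure on its affine hull. Then $b\in\operatorname{ri}K_g$ and $E(g,b)\subseteq E$. Define $T'(Q,E)$ as the minimiser for the problem $(Q,E(g,b))$.

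By (C.1), the set of stationary measures with $\nu(h)=c$ depends only on $E$. Two choices of $g$ are linear functions of each other modulo $\mathcal N$, and barycentres are affinely invariant. So $T'$ is well defined. Recodings preserve locality, integrality and the KL rate, which gives (I1). Adding noise leaves $g$, $\Sigma$ and $b$ unchanged, which gives (I2).

Finally, take $A=\{1,2,3\}$, $c=1/2$ and
$$h=\mathbf 1_{\{x_0=2\}}+\sqrt2\,\mathbf 1_{\{x_0=3\}}.$$
Then $\Sigma$ is a segment of letter distributions, and $T'$ has its midpoint as marginal for every prior. An i.i.d. prior whose marginal is another interior point of the segment is its own minimiser. So $T'$ is not KL rate minimisation.

(ii) The averages of a member of $\mathcal N$ converge to the same constant along every sequence, since limits of empirical measures are stationary. We may therefore delete components of $h$ that are redundant modulo $\mathcal N$ without changing $E$. If none remain, then $E=X$ and Theorem 4.3 applies. Otherwise $c$ is now an interior point of $K_h$.

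Choose rational-valued $h_n\to h$ with a common range. For large $n$, the sets $K_{h_n}$ contain a fixed ball about $c$. Clearing denominators, Theorem 4.3 shows that $T(Q,E(h_n,c))$ is Gibbs for $\psi+\lambda_n\cdot h_n$, where $\lambda_n$ minimises the corresponding function $G$. Since $G(0)=P(\psi)$, the bound (A.4) shows that the $\lambda_n$ are bounded.

Pass to a subsequence with $\lambda_n\to\lambda$. Stationarity and (4.1) pass to the weak limit, so $T(Q,E)$ is a stationary Gibbs measure for $\psi+\lambda\cdot h$. It has mean $c$, and Lemma A.7 concludes. ∎

### C.3 Proof of Proposition 5.4

Take $A=\{-1,1\}$, the uniform prior, and
$$h=(h_1,h_2)=(x_0,\ x_0x_{e_1}+x_0x_{e_2}).$$
For large $\beta$, the Gibbs measures for $\beta h_2$ are exactly the mixtures of two ergodic measures $\mu^+$ and $\mu^-$ (Aizenman, 1980; Higuchi, 1981). Their means are $(\pm m,\eta)$ with $m>0$, and $|\eta|<2$ by full support.

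The set $K_h$ contains $(1,2)$, $(-1,2)$ and $(0,-2)$, which come from the two constant configurations and the checkerboard. So $c=(0,\eta)$ is an interior point of $K_h$.

The measure $(\mu^++\mu^-)/2$ is Gibbs for $\beta h_2$ and has mean $c$. By Lemma A.7, every minimiser is a mixture of $\mu^+$ and $\mu^-$. Under such a mixture the average of $h_1$ is almost surely $\pm m$, so no minimiser is carried by $E(h,c)$. By Theorem 4.3(i), no rule following (I1) and (I2) can answer this problem. ∎
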